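# Every Martin-Löf Random Sequence Is Learned by a Universal Semimeasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictions of a universal semimeasure converge with probability 1 to those of any computable measure, with finite total squared error. On individual Martin-Löf random sequences convergence can fail, and the known enumerable predictors that avoid this failure are not universal. For every $c$ we construct a *universal* enumerable semimeasure $M_c$ that converges to every computable measure of complexity at most $c$, on every sequence of randomness deficiency at most $c$. Thus each Martin-Löf random sequence is learned by some universal semimeasure. This includes Chaitin's $\Omega$, on which all universal mixtures fail. We also show that no choice of semimeasure recovers the error bound. There is a single weakly 2-random sequence on which every universal semimeasure, normalized or not, has infinite total squared error.

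## 1 Introduction

A sequence predictor observes $\omega_1\dots\omega_{n-1}$ and assigns probabilities to the possible next symbols. Solomonoff [Sol64, Sol78] proposed to use the conditional probabilities of a universal semimeasure $M$. In Levin's formulation [ZL70], this is an enumerable semimeasure that dominates all others up to constant factors. If the data come from a computable measure $\mu$, dominance alone gives two guarantees with probability 1. The predictions of $M$ converge to those of $\mu$, and the squared errors have a finite sum.

Neither guarantee refers to a given sequence. The natural candidates for an individual guarantee are the Martin-Löf (M.L.) random sequences, which are exactly those along which $M/\mu$ is bounded [Lev73]. Whether $M$ converges on them was posed as an open problem in [Hut03].

Hutter and Muchnik [HM04, HM07] found a universal semimeasure that fails on a random sequence. They asked whether other universal semimeasures, with additional structure, do better. Lattimore and Hutter [LH15] ruled out all universal *mixtures*. Positive results were obtained by leaving the class of universal semimeasures. Examples are the non-universal semimeasure $W$ of [HM04] and Milovanov's best-explanation predictor [Mil20].

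We ask whether the obstacle lies in the sequence. *Is there a random sequence on which all universal semimeasures fail?* The answer is different for Solomonoff's two guarantees.

* **Convergence can always be achieved** (Theorem 8, our main result). From $c$ one can construct a universal semimeasure $M_c$ that converges to $\mu$ on $\omega$ whenever the complexity of $\mu$ and the deficiency of $\omega$ are at most $c$. Convergence holds in difference, in ratio, and over every computable prediction horizon. The code lengths $-\log M_c$ exceed those of $M$ by at most $O(c)$ bits.
* **Finite total error cannot** (Theorem 5). There is one sequence, even a weakly 2-random one, on which every universal semimeasure has infinite total squared error. Moreover, the number of errors larger than $2^{-k}$ has no computable bound in $k$.

The semimeasure $M_c$ is built as an envelope instead of a mixture. It sets probability mass aside in a planned way, and this reserve later absorbs the fluctuations of $M$.

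Section 2 fixes notation, and Section 3 recalls convergence results for computable predictors. Section 4 proves the negative result. Section 5 states the positive result and gives the construction for one measure. Section 6 combines these constructions into $M_c$, and Section 7 concludes. Sections 5 and 6 do not depend on Section 4.

## 2 Notation & Universal Semimeasures

**Strings.** $\mathcal X$ is a finite alphabet, $\epsilon$ is the empty string, and $\ell(x)$ is the length of $x\in\mathcal X^*$. We write $x\preceq y$ if $x$ is a prefix of $y$, and $x\prec y$ if it is a proper prefix. Every string counts as an extension of itself. The prefixes of $\omega\in\mathcal X^\infty$ are $\omega_{1:n}$ and $\omega_{<n}:=\omega_{1:n-1}$. The set of infinite extensions of $x$ is $[x]$. For a function $g$ and a set $Y$ of strings, $g(Y):=\sum_{y\in Y}g(y)$.

**Computability and complexity.** A real function is *enumerable* if it is the limit of an increasing computable sequence of rational-valued functions. A set is *effectively open* if it is a recursively enumerable union of sets $[x]$. Its complement is then *effectively closed*. $K$ is prefix complexity, and $K(\nu)$ is the length of a shortest program for an index of the enumerable function $\nu$. We write $\log$ for the binary logarithm. See [LV97, DH10] for background.

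**Definition 1 (Semimeasures).** A function $\nu:\mathcal X^*\to[0,\infty)$ is *superadditive* if $\nu(x)\ge\sum_a\nu(xa)$ for all $x$. It is a *semimeasure* if in addition $\nu(\epsilon)\le1$, and a *measure* if all these inequalities are equalities. Its predictions are $\nu(y|x):=\nu(xy)/\nu(x)$. Its normalized predictions are $\hat\nu(a|x):=\nu(xa)/\sum_b\nu(xb)$.

The uniform measure is $\lambda$. A superadditive $\nu$ satisfies $\nu(Y)\le\nu(x)$ for every prefix-free set $Y$ of extensions of $x$. Finite sums and finite minima preserve both superadditivity and enumerability.

**Definition 2 (Universality).** An enumerable semimeasure $N$ is *universal* if for every enumerable semimeasure $\nu$ there is $w>0$ with $N\ge w\nu$.

This is the definition used in [HM04]. A *universal mixture* is an enumerable semimeasure $\sum_iw_i\nu_i$, where all $w_i>0$ and $\nu_i$ runs through all enumerable semimeasures. Universal mixtures form a proper subclass of the universal semimeasures [WSH11]. We fix one universal semimeasure $M$ for reference. It satisfies
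$$M(x)\ \ge\ 2^{-K(\nu)-O(1)}\,\nu(x)\qquad\text{for all enumerable semimeasures }\nu. \tag{1}$$

**Definition 3 (Random sequences).** For a computable measure $\mu$, the *deficiency* of $\omega$ is
$$d_\mu(\omega):=\sup_n\log\frac{M(\omega_{1:n})}{\mu(\omega_{1:n})}.$$
The sequence is *$\mu$-random* in the sense of Martin-Löf if $d_\mu(\omega)<\infty$.

The set $\{\omega:d_\mu(\omega)>c\}$ is effectively open and has $\mu$-measure at most $2^{-c}$. We use the standard *integral test* property: a nonnegative enumerable function of $\omega$ with finite $\mu$-expectation is finite at every $\mu$-random $\omega$ [HM04, Lemma 10].

Two stronger notions will be used for $\lambda$. A sequence is *weakly 2-random* if it lies in no null set $\bigcap_iO_i$ with uniformly effectively open $O_i$. It is *2-random* if it is M.L.-random relative to the halting problem. Every 2-random sequence is weakly 2-random, and every weakly 2-random sequence is M.L.-random.

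## 3 Convergence of Computable Predictors

Let $h_t(\nu,\mu):=\sum_a\big(\sqrt{\nu(a|\omega_{<t})}-\sqrt{\mu(a|\omega_{<t})}\big)^2$ be the Hellinger distance at time $t$. For a measure $\mu$ and a semimeasure $\nu\ge w\mu$, Solomonoff's bound takes the form [HM04, Lemma 4]
$$\mathbf E_\mu\Big[\sum_t h_t(\nu,\mu)\Big]\le\ln w^{-1}. \tag{2}$$

If $\nu$ and $\mu$ are computable, the sum is an integral test, so it is finite on all random sequences. A universal semimeasure is computable only relative to the halting problem. For it, the same argument gives a finite sum on all 2-random sequences.

We need the following form of the computable case. Part (i) is the usual effective martingale convergence theorem. Part (ii) adapts Vovk's geometric mean argument [Vov87].

**Lemma 4 (Computable predictors).** *Let $\mu$ be a computable measure, let $\sigma\ge w\mu$ be a computable semimeasure with $w>0$, and let $\omega$ be $\mu$-random. Then:*

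*(i) $\sigma(\omega_{1:n})/\mu(\omega_{1:n})$ has a finite positive limit.*

*(ii) $\sum_{y\in\mathcal X^{H(n)}}|\sigma(y|\omega_{1:n})-\mu(y|\omega_{1:n})|\to0$ for every computable horizon $H:\mathbb N\to\mathbb N$.*

**Proof.** (i) The ratio is a nonnegative $\mu$-supermartingale. For rationals $a<b$, the number of its passages from below $a$ to above $b$ is enumerable. By Doob's upcrossing inequality this number has finite expectation, so it is finite at $\omega$. Hence the ratio converges. It is at least $w$, and it is bounded above by (1) and randomness.

(ii) By Cauchy–Schwarz, $\Gamma:=\sqrt{\sigma\mu}$ is a semimeasure. Put $\gamma(n):=\Gamma(\mathcal X^n)$. Choose a computable sequence $0=n_0<n_1<\dots$ with $n+H(n)\le n_{j+2}$ whenever $n<n_{j+1}$. For $\ell(x)\le n_{j+2}$ let
$$\psi_j(x):=\Gamma(x)-\sum_{y:\ \ell(xy)=n_{j+2}}\Gamma(xy).$$
This function is nonnegative, superadditive on its domain, and computable.

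Fix a rational $\varepsilon>0$. Let $O_j$ be the union of all $[x]$ with $n_j\le\ell(x)<n_{j+1}$ and $\psi_j(x)>\varepsilon\mu(x)$. Then $\mu(O_j)\le(\gamma(n_j)-\gamma(n_{j+2}))/\varepsilon$. These bounds sum to at most $2/\varepsilon$, so $\omega$ lies in only finitely many $O_j$.

Since $\Gamma\ge\sqrt w\,\mu$, all sufficiently long $x=\omega_{1:n}$ with $n_j\le n<n_{j+1}$ satisfy
$$\frac{\varepsilon}{\sqrt w}\ \ge\ \frac{\psi_j(x)}{\Gamma(x)}\ \ge\ 1-\sum_y\sqrt{\sigma(y|x)\mu(y|x)}\ \ge\ \frac18\Big(\sum_y|\sigma(y|x)-\mu(y|x)|\Big)^2,$$
where $y$ ranges over $\mathcal X^{H(n)}$. The last step is again Cauchy–Schwarz. As $\varepsilon$ was arbitrary, (ii) follows. $\Box$

## 4 No Rapid Convergence in Martin-Löf Sense

In this section $\mathcal X=\{0,1\}$ and the true measure is $\lambda$. We have seen that every universal semimeasure has finite total error on every 2-random sequence. For weakly 2-random sequences this fails, even if the semimeasure is chosen to suit the sequence.

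**Theorem 5 (One sequence against all universal semimeasures).** *There is a weakly 2-random sequence $\alpha$ such that, for every universal semimeasure $N$ and every computable $f:\mathbb N\to\mathbb N$,*
$$\#\big\{t:\hat N(1|\alpha_{<t})<\tfrac12-2^{-k}\big\}>f(k)\qquad\text{for infinitely many }k.$$
*In particular $\sum_t\big(N(1|\alpha_{<t})-\frac12\big)^2=\infty$ and $\sum_th_t(N,\lambda)=\infty$ on $\alpha$. The same holds for $\hat N$.*

Call a string $y$ *$k$-biased* if $N(y1)<(1-2^{-k})N(y0)$. The theorem will follow by intersecting closed sets, once we have the next statement.

**Proposition 6 (Many biased prefixes).** *Let $N$ be universal, $f$ computable, and $P$ effectively closed with $\lambda(P)>0$. Then for arbitrarily large $k$, some $\omega\in P$ has more than $f(k)$ $k$-biased prefixes.*

The proof is a game argument in the tradition of [Gác83]. By dominance we can force $S:=N/\lambda$ to be large on a set of small measure. If few strings are biased, a large value at $y0$ forces an almost equally large value at $y1$ at no further cost. We use this repeatedly to force $S(\epsilon)>1$, which is impossible.

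**Setup.** By the Lebesgue density theorem, $P$ has relative measure at least $31/32$ in some $[u]$. The semimeasure $x\mapsto N(ux)$ is again universal. Passing to $[u]$, we may therefore assume $\lambda(P)\ge31/32$. The function $S(x)=2^{\ell(x)}N(x)$ is an enumerable supermartingale with $S(\epsilon)\le1$.

For each $m\ge1$ we describe an algorithm that *marks* strings. Its parameters are
$$\delta:=2^{-m},\quad q:=4^m,\quad k:=2m+2,\quad F:=f(k),\quad s:=\lceil\log(q(F+1))\rceil,$$
$$J:=2^{s+2F+2},\qquad D:=J(s+2F+2)+m.$$
The algorithm enumerates $S$ and the complement of $P$. We write $G$ for the finite union of cylinders enumerated into that complement so far. Call $m$ *critical* if

* (C1) every string $x$ ever marked by the algorithm has $S(x)\ge5$, and
* (C2) every $\omega\in P$ has at most $F$ $k$-biased prefixes.

We will show that (C1) holds for all large $m$, and that no $m$ is critical.

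**The subroutine.** Fix a rational *base* $v_0\in[0,2]$ and put $v_i:=v_0+i\delta/J\le3$ for $0\le i\le J$. The procedure $\mathrm{Raise}_0(x)$ does nothing. To define $\mathrm{Raise}_{i+1}(x)$, let
$$y_{r,j}:=x\,r\,(10)^j\qquad\text{for } r\in\{0,1\}^s,\ 0\le j\le F.$$
The cylinder $[x]$ is partitioned by three kinds of *pieces*: the *teeth* $y_{r,j}0$, the *spares* $y_{r,j}11$, and the *tips* $x\,r\,(10)^{F+1}$. Each tip has relative measure $1/J$ in $[x]$. The procedure has three steps.

1. Run $\mathrm{Raise}_i$ on every tooth.
2. Wait until one of the following is observed:
   * (A) $[t]\subseteq G$ for some tip $t$;
   * (B) for some $j$, there are $q$ values of $r$ with $S(y_{r,j}1)>v_i-1/q$.
3. In case (A), mark $t0^m$, and run $\mathrm{Raise}_i$ on all spares and all other tips. In case (B), call these $q$ strings $y_{r,j}1$ *selected*, and mark one of them. Then run $\mathrm{Raise}_i$ on all spares and tips that extend no selected string.

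**Lemma 7 (Cost and effect).** *Consider a run of $\mathrm{Raise}_J(x)$, including its recursive calls.*

*(i) Whether or not it terminates, the strings marked in case (B) have total measure at most $2\lambda(x)/q$. The tips used in case (A) are pairwise incomparable and have length at most $\ell(x)+D$.*

*(ii) Suppose that $m$ is critical, and that $S\ge v_0$ on all extensions of $x$ of length $\ell(x)+D$. Then the run terminates and $S(x)\ge v_0+\delta$.*

**Proof.** (i) We prove the measure bound for every $\mathrm{Raise}_i$ by induction on $i$. Recursive calls are made on distinct pieces, so only case (B) needs an argument. Let $\theta:=2^{-s-2j-1}$ be the relative measure of a selected string. The $q$ spares $y_{r,j}11$ belonging to the selected strings receive no call. The relative cost is therefore at most
$$\frac2q\Big(1-\frac{q\theta}2\Big)+\theta=\frac2q .$$
A tip used in case (A) receives no call, which gives incomparability. Each level of recursion adds at most $s+2F+2$ symbols, which gives the length bound.

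(ii) By the supermartingale inequality, $S\ge v_0$ on all extensions of $x$ of length at most $\ell(x)+D$. We show by induction on $i$ that each call $\mathrm{Raise}_i(z)$ in the run terminates, and that $S(z)\ge v_i$. This is clear for $i=0$.

Consider a call $\mathrm{Raise}_{i+1}(z)$. Step 1 terminates, and $S\ge v_i$ on all teeth. If the cylinder of some tip is disjoint from $P$, then (A) eventually holds by compactness. Otherwise (C2) gives, for each $r$, an index $j$ such that $y_{r,j}$ is not $k$-biased. For this $j$,
$$S(y_{r,j}1)\ge(1-2^{-k})v_i\ge v_i-\frac3{4q}>v_i-\frac1q.$$
Since $2^s\ge q(F+1)$, one $j$ serves $q$ values of $r$, and (B) is eventually observed. So step 2 terminates.

In case (A), averaging over the extensions of $t$ by $m$ symbols gives
$$S(t)\ge(1-\delta)v_0+5\delta\ge v_0+3\delta\ge v_i+\delta.$$
All other pieces have $S\ge v_i$ by induction. Hence $S(z)\ge v_i+\delta/J=v_{i+1}$.

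In case (B), partition $[z]$ by the selected strings and the pieces that extend none of them. The latter have $S\ge v_i$. Hence
$$S(z)\ \ge\ v_i+\theta(5-v_i)-\theta\,\frac{q-1}q\ \ge\ v_i+\theta\ \ge\ v_{i+1}.\qquad\Box$$

**Proof of Proposition 6.** Put $R:=9/\delta$ and $L:=320\,q\,2^D$. The algorithm has $R$ rounds. It maintains a length $n$ and a rational function $b:\{0,1\}^n\to[0,3]$, extended to shorter strings by averaging. Initially $n=RLD$ and $b=0$.

*One round.* Let $g(x):=\lambda(G\cap[x])/\lambda(x)$, where $G$ is taken at the start of the round. Both $b$ and $g$ are martingales, bounded by $3$ and $1$ respectively. Divide $[n-LD,n]$ into $L$ consecutive intervals of length $D$. By orthogonality of martingale increments, one of them, say $[n',n'+D]$, satisfies
$$\mathbf E_\lambda\Big[\big(b(\omega_{1:n'+D})-b(\omega_{1:n'})\big)^2+\big(g(\omega_{1:n'+D})-g(\omega_{1:n'})\big)^2\Big]\le\frac{10}L .$$
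The algorithm finds such an interval by exact computation.

Call a string $x$ of length $n'$ *regular* if all its extensions $y$ of length $n'+D$ satisfy $|b(y)-b(x)|\le\delta/2$ and $|g(y)-g(x)|\le\delta/2$. An irregular $x$ contributes at least $\lambda(x)2^{-D}\delta^2/4$ to the expectation. So the irregular strings have total measure at most $1/8$.

Call $x$ *active* if it is regular, $b(x)\le2$, and $g(x)\le1/4$. For each active $x$, run $\mathrm{Raise}_J(x)$ with base $\max\{0,b(x)-\delta/2\}$. Then replace $n$ by $n'$, and add $\delta/2$ to $b(x)$ for each active $x$. The other values at length $n'$ are kept. This ends the round.

*The marks are cheap.* Let $U_m$ be the union of the cylinders of all marked strings. The following estimate holds even if some wait lasts forever.

By Lemma 7(i), case (B) contributes measure at most $2R/q=18\delta$. A tip $t$ used in case (A) has $g(t)\le1/4+\delta/2\le1/2$ at the start of its round, and $[t]\subseteq G$ when it is used. The tips used in one round are incomparable. Their total measure is thus at most twice the growth of $G$ during that round, and the sum over all rounds is at most $2/32$. Only a fraction $\delta$ of each such tip is marked. Hence $\lambda(U_m)\le19\cdot2^{-m}$.

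It follows that
$$\nu(x):=\sum_{m\ge1}\frac{2^m}{38\,m^2}\,\lambda([x]\cap U_m)$$
is an enumerable semimeasure. Choose $w>0$ with $N\ge w\nu$. Every string marked by algorithm $m$ has $S\ge w2^m/(38m^2)$. So (C1) holds for all large $m$.

*No $m$ is critical.* Suppose $m$ is critical. We claim that all rounds terminate and that $b\le S$ throughout. Indeed, if $b\le S$ before a round, then regularity gives the hypothesis of Lemma 7(ii) at each active $x$. The lemma yields $S(x)\ge b(x)+\delta/2$, as required.

In particular $b(\epsilon)\le1$ at all times. By Markov's inequality, the strings of length $n'$ with $b>2$ have measure at most $1/2$, and those with $g>1/4$ have measure at most $1/8$. The active strings therefore have measure at least $1/4$. Each round increases $b(\epsilon)$ by at least $\delta/8$. After $R$ rounds $b(\epsilon)\ge9/8$, a contradiction.

Thus (C2) fails for all large $m$. $\Box$

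**Proof of Theorem 5.** We use the standard method of forcing with effectively closed sets. Start with $P:=\{\omega:d_\lambda(\omega)\le1\}$. Each nonempty effectively closed subset of this set has positive measure, because an effectively closed null set contains no random sequence. We shrink $P$ to meet the following countably many requirements, one after another.

* Given $N$, $f$ and $k_0$, Proposition 6 yields $k\ge k_0$ and $\omega\in P$ with more than $f(k+2)$ $k$-biased prefixes. Replace $P$ by $P\cap[x]$, where $x$ is a prefix of $\omega$ long enough to witness this.
* Given a null set $\bigcap_iO_i$ with uniformly effectively open $O_i$, which we may take to be decreasing, choose $i$ with $\lambda(O_i)<\lambda(P)$. Replace $P$ by $P\setminus O_i$.

By compactness some $\alpha$ lies in all these sets, and it is weakly 2-random. Every $k$-biased $y$ satisfies $N(1|y)\le\hat N(1|y)<\frac12-2^{-k-2}$. This proves the counting statement. Taking $f(k)=8^k$ shows that the sums of squared errors diverge. Finally, $h_t(N,\lambda)\ge\frac13\big(N(1|\alpha_{<t})-\frac12\big)^2$, and likewise for $\hat N$. $\Box$

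## 5 Convergence of Universal Semimeasures in Martin-Löf Sense

We return to a general finite alphabet. This section and the next prove the main result.

**Theorem 8 (Universal predictors for random sequences).** *From $c\ge1$ one can compute an index of a universal semimeasure $M_c\ge2^{-4c-O(1)}M$ with the following property. Let $\mu$ be any computable measure with $K(\mu)\le c$, and let $\omega$ be any sequence with $d_\mu(\omega)\le c$. Then:*

*(i) $M_c(\omega_{1:n})/\mu(\omega_{1:n})$ has a finite positive limit. In particular,*
$$\frac{M_c(\omega_n|\omega_{<n})}{\mu(\omega_n|\omega_{<n})}\to1 .$$

*(ii) For every computable horizon $H$,*
$$\sum_{y\in\mathcal X^{H(n)}}\big|M_c(y|\omega_{1:n})-\mu(y|\omega_{1:n})\big|\to0 .$$
*In particular, $M_c(a|\omega_{<n})-\mu(a|\omega_{<n})\to0$ for all $a\in\mathcal X$, and the same holds for $\hat M_c$.*

Every pair of a computable $\mu$ and a $\mu$-random $\omega$ satisfies the hypotheses for all large $c$.

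**Why mixtures cannot work.** Giving $\mu$ most of the weight in a mixture makes the errors on a given random sequence small, but need not make them vanish. The reason is the loss of mass exploited in [LH15].

Let $\Omega$ be the binary expansion of Chaitin's halting probability. Put $\nu(x):=2^{-\ell(x)}$ if $x$ is lexicographically at most $\Omega_{1:\ell(x)}$, and $\nu(x):=0$ otherwise. This is an enumerable semimeasure. Whenever $x0$ is a prefix of $\Omega$, it loses the mass $\nu(x)-\nu(x0)-\nu(x1)=2^{-\ell(x)-1}$. A universal mixture $N$ inherits a fixed fraction of this loss, and $N(x)=O(2^{-\ell(x)})$ along $\Omega$. Hence $N(0|\Omega_{<n})+N(1|\Omega_{<n})\not\to1$. The same argument applies to every tail of $\Omega$.

We replace mixing by the following operation.

**Definition 9 (Envelope).** For semimeasures $\nu$ and $\beta$, their *envelope* is
$$Q(x):=\sup_Y\ \sum_{y\in Y}\max\{\nu(y),\beta(y)\},$$
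where $Y$ ranges over the finite prefix-free sets of extensions of $x$.

The envelope is superadditive and satisfies $\max\{\nu,\beta\}\le Q\le\nu+\beta$. It is enumerable, uniformly in enumerations of $\nu$ and $\beta$.

**Proposition 10 (Convergent envelope).** *Let $\rho$ be a measure with positive rational values that can be computed exactly, and let $\nu$ be an enumerable semimeasure. One can compute a rational function $B:\mathcal X^*\to(\frac14,1]$, nonincreasing along every sequence and with $B(\epsilon)=1$, that has the following properties. Let $Q$ be the envelope of $\nu$ and $\beta:=B\rho$, and let*
$$V:=\{\omega: B(\omega_{1:n})\le\tfrac12\text{ for some }n\}.$$

*(i) $\rho(V)\le4\nu(\epsilon)$.*

*(ii) $\big(Q(\omega_{1:n})-\beta(\omega_{1:n})\big)/\rho(\omega_{1:n})\to0$ for every $\omega\notin V$.*

*The construction is uniform in $\rho$ and $\nu$. The computation of $B$ up to length $n$ uses $\rho$ only up to length $n$.*

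Call $Q-\beta$ the *excess*. When we see excess at a string, we lower $B$ slightly on long extensions of it. The mass that $\beta$ drops there is a reserve: later growth of $\nu$ further along the tree can use it without raising $Q$ at shorter strings. If the relative excess does not tend to zero along $\omega$, then $B$ falls to $\frac12$ along $\omega$. The main task is to show that little mass is dropped altogether.

**Construction.** Let $\nu^n\nearrow\nu$ be computable nonnegative rational approximations. Fix a computable sequence $k(0),k(1),\dots$ of positive integers in which every positive integer occurs infinitely often. Set $B(\epsilon):=1$.

At the start of stage $n$, the function $B$ is defined up to length $n$. Put $Q_n:=0$ on longer strings, and compute by backward recursion
$$Q_n(x):=\max\Big\{\nu^n(x),\ \beta(x),\ \sum_aQ_n(xa)\Big\},\qquad E_n(x):=Q_n(x)-\beta(x)\qquad(\ell(x)\le n).$$
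Let $k=k(n)$. A string $x$ of length $n$ is declared a *$k$-cut* if $B(x)>\frac12$ and there is a *witness* $y\preceq x$ such that

* $E_n(y)>2^{-k}\rho(y)$, and
* $y$ is longer than every $k$-cut that is a proper prefix of $x$.

Put $\Delta(x):=4^{-k}$ if $x$ is a $k$-cut, and $\Delta(x):=0$ otherwise. Set $B(xa):=B(x)-\Delta(x)$ for all $a$. This ends stage $n$.

Clearly $B>\frac14$, and each string is a $k$-cut for at most one $k$. Moreover
$$\beta(x)-\sum_a\beta(xa)=\Delta(x)\rho(x), \tag{3}$$
so $\beta$ is a semimeasure. For each $x$ we have $Q_n(x)\nearrow Q(x)$, and hence $E_n(x)\nearrow Q(x)-\beta(x)$.

**Lemma 11 (Dropped mass).** $\ \sum_x\Delta(x)\rho(x)\le2\nu(\epsilon)$.

**Proof.** Fix $n$. It suffices to bound the sum over strings of length at most $n$, and all sums and sets of strings below are restricted in this way. Write $E:=E_n$, extended by $0$ to longer strings. Define
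$$E^+(x):=\sum_aE(xa),\qquad A(x):=\min\{\Delta(x)\rho(x),\ E^+(x)\}.$$
Thus $A(x)$ is the excess absorbed by the reserve at $x$. By (3), the recursion for $Q_n$ becomes
$$E(x)=\max\{\nu^n(x)-\beta(x),\ E^+(x)-A(x)\}. \tag{4}$$

*Step 1: the absorbed mass is small.* We show by backward induction that
$$E(y)+\sum_{x\succeq y}A(x)\ \le\ \nu(y). \tag{5}$$
For $\ell(y)>n$ the left side is $0$. If $E(y)=E^+(y)-A(y)$, the left side equals the sum of the corresponding expressions for the strings $ya$. It is then at most $\sum_a\nu(ya)\le\nu(y)$. Otherwise $E(y)=\nu^n(y)-\beta(y)$, and telescoping (3) gives
$$\sum_{x\succeq y}A(x)\le\sum_{x\succeq y}\Delta(x)\rho(x)\le\beta(y).$$
So (5) holds in both cases.

*Step 2: excess is either absorbed or passed towards the root.* By (4), $E^+(v)\le E(v)+A(v)$ for every $v$. Let $Y$ be a prefix-free set of extensions of $u$. Iterating this inequality gives
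$$E(Y)\ \le\ E(u)+A\big(\{v: u\preceq v\prec y\text{ for some }y\in Y\}\big). \tag{6}$$

*Step 3: charging cuts to the preceding cut.* Fix $k$. For a $k$-cut $x$, let $R_x$ be the set of strings for which $x$ is the longest proper prefix that is a $k$-cut. Let $R_*$ be the set of strings that have no $k$-cut as a proper prefix. These sets partition all strings. Let $Z_x$ and $Z_*$ be the sets of $k$-cuts in $R_x$ and $R_*$. Each of them is prefix-free.

Every $z\in Z_x$ has a witness $y$ with $x\prec y\preceq z$. Since the approximations to the excess increase, $E(y)>2^{-k}\rho(y)$. Let $Y$ consist of the prefix-minimal strings among these witnesses. Apply (6) to each $u=xa$. All intermediate strings $v$ lie in $R_x$, so
$$\rho(Z_x)\le\rho(Y)\le2^kE(Y)\le2^k\big(E^+(x)+A(R_x)\big).$$
We also have $\rho(Z_x)\le\rho(x)$. Since $\Delta(x)=4^{-k}$, the two bounds combine to
$$4^{-k}\rho(Z_x)\ \le\ \min\big\{\Delta(x)\rho(x),\ 2^{-k}E^+(x)+2^{-k}A(R_x)\big\}\ \le\ A(x)+2^{-k}A(R_x).$$
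For $Z_*$, the witness argument with $u=\epsilon$ gives
$$4^{-k}\rho(Z_*)\le2^{-k}\big(E(\epsilon)+A(R_*)\big).$$
Adding these inequalities and using (5) at $\epsilon$, we obtain
$$\sum_{x\text{ a }k\text{-cut}}\Delta(x)\rho(x)\ \le\sum_{x\text{ a }k\text{-cut}}A(x)\ +\ 2^{-k}\nu(\epsilon).$$
Now sum over $k\ge1$. The first terms on the right add up to at most $\nu(\epsilon)$ by (5), and the second terms add up to $\nu(\epsilon)$. $\Box$

**Proof of Proposition 10.** (i) The total decrease $\sum_n\Delta(\omega_{1:n})$ of $B$ along $\omega$ has $\rho$-expectation at most $2\nu(\epsilon)$ by Lemma 11. On $V$ it is at least $\frac12$. Markov's inequality gives the claim.

(ii) Let $\omega\notin V$ and fix $k$. Each $k$-cut on $\omega$ lowers $B$ by $4^{-k}$, so there are only finitely many. Let $y$ be a prefix of $\omega$ longer than all of them, and suppose that $Q(y)-\beta(y)>2^{-k}\rho(y)$. Then $E_n(y)>2^{-k}\rho(y)$ for some $n\ge\ell(y)$ with $k(n)=k$. Since $B(\omega_{1:n})>\frac12$, the string $\omega_{1:n}$ is a further $k$-cut, a contradiction.

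So $0\le(Q-\beta)/\rho\le2^{-k}$ on all sufficiently long prefixes of $\omega$. As $k$ was arbitrary, (ii) follows. $\Box$

## 6 The Universal Semimeasures $M_c$

We now apply Proposition 10 to all programs of length at most $c$. We cannot tell which programs describe measures, and each envelope has vanishing excess only for its own measure. Taking the *minimum* of the excesses solves both problems.

**Proof of Theorem 8.** *Reference measures.* Let $p$ range over the $2^{c+1}-1$ binary strings of length at most $c$. For each $p$ we try to compute a positive rational measure $\rho_p$, one length at a time, starting with $\rho_p(\epsilon)=1$.

Suppose first that $p$ is a program for a measure $\mu$. Lower approximations to a measure also yield upper approximations, so $\xi:=\frac12(\mu+\lambda)$ is computable from $p$. For each $x$, search for positive rationals $\rho_p(a|x)$ with sum $1$ such that
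$$\rho_p(a|x)>(1-2^{-\ell(x)-2})\,\xi(a|x)\qquad\text{for all }a.$$
All searches succeed, and $\rho_p\ge\xi/2\ge\mu/4$.

We run the same procedure for every other $p$. It either produces some positive rational measure, or stalls after completing finitely many lengths.

*Definition of $M_c$.* Let $r:=3c+c_0$, where the constant $c_0$ is chosen below, and let $\nu:=2^{-r}M$. Run the construction of Proposition 10 on $\rho_p$ and $\nu$, obtaining $B_p$. Put $\beta_p:=B_p\rho_p$ on the completed lengths and $\beta_p:=0$ elsewhere.

The $\beta_p$ are uniformly enumerable semimeasures. Each of them is also computable, either by construction or because it has finite support and rational values. Let $Q_p$ be the envelope of $\nu$ and $\beta_p$, and define
$$\sigma:=2^{-c-1}\sum_p\beta_p,\qquad M_c:=2^{-c-1}\min_p\Big(Q_p+\sum_{p'\ne p}\beta_{p'}\Big).$$
As a finite minimum of enumerable superadditive functions, $M_c$ is enumerable and superadditive, uniformly in $c$. Also
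$$M_c=\sigma+2^{-c-1}\min_p\,(Q_p-\beta_p). \tag{7}$$
Since $Q_p-\beta_p\le\nu\le1$, we get $M_c(\epsilon)\le1$. Since every $Q_p\ge\nu$, we get $M_c\ge2^{-c-1-r}M$. So $M_c$ is a universal semimeasure with the stated domination constant.

*Sequences of small deficiency avoid $V_p$.* Let $K(\mu)\le c$ and $d_\mu(\omega)\le c$. Let $p$ be a shortest program for $\mu$, and let $V_p$ be the effectively open set given by Proposition 10. Then $\mu(V_p)\le4\rho_p(V_p)\le2^{4-r}$. Hence
$$x\mapsto2^{r-4}\mu([x]\cap V_p)$$
is an enumerable semimeasure. It is determined by $p$ and $r$, so its complexity is at most $c+2\log r+O(1)$.

If $\omega\in V_p$, then $[\omega_{1:n}]\subseteq V_p$ for large $n$, and (1) gives
$$d_\mu(\omega)\ge r-c-2\log r-O(1).$$
The $O(1)$ term is independent of $c$, $p$ and $r$. We fix $c_0$ so large that the right side exceeds $c$ for all $c\ge1$. Then $\omega\notin V_p$.

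*Convergence.* The computable semimeasure $\sigma$ satisfies $\sigma\ge2^{-c-3}\rho_p\ge2^{-c-5}\mu$, so Lemma 4 applies to it. By (7) and Proposition 10(ii),
$$1\ \le\ \frac{M_c(\omega_{1:n})}{\sigma(\omega_{1:n})}\ \le\ 1+4\,\frac{Q_p(\omega_{1:n})-\beta_p(\omega_{1:n})}{\rho_p(\omega_{1:n})}\ \longrightarrow\ 1 .$$
Together with Lemma 4(i), this proves (i).

For (ii), let $x=\omega_{1:n}$ and $\theta_n:=\sigma(x)/M_c(x)$, so that $\theta_n\to1$. Since $M_c\ge\sigma$ on all strings, $M_c(y|x)\ge\theta_n\sigma(y|x)$ for every $y$. Let $y$ range over $\mathcal X^{H(n)}$. Using $\sum_yM_c(y|x)\le1=\sum_y\mu(y|x)$, we get
$$\begin{aligned}\sum_y|M_c(y|x)-\mu(y|x)|&\le2\sum_y\max\{0,\ \mu(y|x)-M_c(y|x)\}\\&\le2\sum_y|\mu(y|x)-\sigma(y|x)|+2(1-\theta_n).\end{aligned}$$
This tends to $0$ by Lemma 4(ii). For $H=1$ it also gives $\sum_aM_c(a|x)\to1$, so the normalized predictions converge as well. $\Box$

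**Consequences.** Theorem 8(i) shows that "bounded" may be replaced by "convergent" in Levin's characterization of randomness, if the universal semimeasure may be chosen.

**Corollary 12 (Randomness as convergence).** *Let $\mu$ be computable. A sequence $\omega$ is $\mu$-random if and only if $N(\omega_{1:n})/\mu(\omega_{1:n})$ has a finite limit for some universal semimeasure $N$.*

**Proof.** If $\omega$ is random, take $N=M_c$ with $c$ large. Conversely, a finite limit bounds $N/\mu$ along $\omega$, and $N$ dominates $M$. $\Box$

By contrast, convergence of *all* enumerable martingales characterizes the strictly stronger notion of density randomness. That result is due to Andrews, Cai, Diamondstone, Lempp and Miller; see [MNZ16].

For ergodic sources, a single $M_c$ handles random sequences of every deficiency from most starting times.

**Corollary 13 (Most starting times).** *Let $\mu$ be a computable stationary ergodic measure with $K(\mu)\le c$, and let $\omega$ be any $\mu$-random sequence. The set of $t$ for which conclusions (i) and (ii) of Theorem 8 hold on $\omega_t\omega_{t+1}\dots$ has lower density at least $1-2^{-c}$.*

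**Proof.** By the effective ergodic theorem [BDHMS12, FGMN12], the shifts of a $\mu$-random sequence visit every effectively open set $O$ with limiting frequency $\mu(O)$. Apply this to $O=\{d_\mu>c\}$, which has measure at most $2^{-c}$. $\Box$

No universal mixture has this property for $\lambda$, since it fails on every tail of $\Omega$.

## 7 Conclusions

We have determined which of Solomonoff's two guarantees can be secured on every individual random sequence by a suitable choice of universal semimeasure. Convergence can be secured. The choice depends only on a bound $c$ for complexity and deficiency, and it costs $O(c)$ bits of code length. Finite total error cannot be secured, since one weakly 2-random sequence defeats all choices. On that sequence some universal semimeasures converge, but none admits a computable bound on its number of errors.

The results also separate two definitions of universality that agree up to constant factors. All universal mixtures fail on $\Omega$, while $M_c$ converges on it for all large $c$. The additional structure responsible for this is that the mass dropped by $\beta$ is available to $\nu$ in an envelope, whereas the losses of the components of a mixture add up.

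Our construction takes a finite minimum and starts with a reserve chosen in terms of $c$. It does not yield one semimeasure that serves all $c$, and we make no claim about that uniform question. It would be interesting to characterize the random sequences on which some universal semimeasure has finite total error. This class contains all 2-random sequences, and by Theorem 5 it omits a weakly 2-random one.
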